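# The limits of worker elimination without ground truth

Claude

*Autonomous unpublished manuscript*

**Abstract** When a crowd satisfies a Tsybakov condition with exponent $\gamma$, majority voting with $N$ workers has worst-case label error of order $N^{-\gamma/2}$. We determine how far eliminating workers can improve this. Suppose that an unknown constant fraction of the crowd satisfies the condition with a larger exponent $\kappa$, and that $m$ binary training tasks, without features or ground truth, may each be given to $N$ workers. We find the minimax label error up to constant factors for all $N\ge2$ and $m\ge1$. The lower bound covers every adaptive procedure. It is attained by majority voting after an elimination step that knows the model parameters and takes exponential time. The rate $N^{-\kappa/2}$ of the better sub-crowd is attainable if and only if $m=N^{\Omega(\ln N)}$, although polynomially many tasks with ground truth suffice. If the sub-crowd instead has a small fixed margin $a$, the best error exponent with unlimited tasks has order $\min\{a^2,\gamma a\}$.

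**Keywords** crowdsourcing, majority voting, worker elimination, Tsybakov condition, minimax lower bound

## 1 Introduction

Crowdsourced labels are commonly produced by showing each task to $N$ random workers and taking their majority. Wang and Zhou [1] analyzed this practice when a worker's quality varies from task to task. If the crowd beats chance by a fixed margin on every task, the error is exponentially small in $N$ [1, Theorem 3]. If it only satisfies a Tsybakov condition [2], which limits the mass of tasks with a small margin, these difficult tasks add a much larger term [1, Theorem 4]. They then proposed eliminating workers who often disagree with the inferred labels, but did not quantify the gain in label quality.

There is an obstacle to such a gain. Better workers are needed on the difficult tasks, where the inferred labels say least about who is right. We ask how much of the quality of a better sub-crowd can be recovered when the only evidence comes from the crowd itself.

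### 1.1 Prior work

When worker quality does not depend on the task, order-optimal budgets [3] and exact error exponents [4] are known. Khetan and Oh [5] added a difficulty parameter for each task. Shah et al. [6] allowed more general qualities, provided that the workers have the same ranking on all tasks. As for worker selection, Dekel and Shamir [7] pruned workers against a classifier trained on task features, and Li and Liu [8] used control questions. Awasthi et al. [9] identified good workers when they form a majority and their error rates are separated from the rest. Our model has no such structure, and the members of the good sub-crowd may be individually no more accurate than the others.

The closest results concern populations of coins. From $m$ coins with $N$ tosses each, the distribution of biases can be resolved at scale $(N\min\{N,\ln m\})^{-1/2}$ when $m$ is large enough [10,11]. Lin et al. [12], completing work of Zhang and Amini that they describe, showed that this scale governs the estimation of limiting majority-vote accuracy under a margin condition. Their answers are graded against the truth, and their result for data-chosen voting weights assumes a margin condition for all candidate weights. Here the answers are ungraded and only one unknown candidate has the better margin. The critical scale turns out to be larger by a factor $\ln N$.

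We borrow several techniques: the duality between polynomial approximation and moment matching [13,14], selection by an antisymmetric comparison [15], and PAC-Bayesian margin analysis [16], including its use at several scales [17].

### 1.2 Our focus and contributions

Fix $0<\gamma<\kappa$ and $0<\rho<1$. Suppose that the crowd has Tsybakov exponent $\gamma$ and that an unknown sub-crowd of measure at least $\rho$ has exponent $\kappa$. Let $R(N,m)$ be the minimax error on a new task after $m$ training tasks, with at most $N$ answers per task. We prove that

$$R(N,m)\asymp \underbrace{\Big(\frac1N+\frac{\ln^2N}{N\ln(mN)}\Big)^{\kappa/2}}_{\Psi(N,m)}+\min\big\{N^{-\gamma/2},(mN)^{-r}\big\},\qquad \frac1r=1+\frac2\gamma+\frac2\kappa .\tag{1}$$

For large $N$ this gives four consecutive regimes.

| Number of tasks $m$ | Order of the best error |
|---|---|
| up to $N^{\gamma/2+\gamma/\kappa}$ | $N^{-\gamma/2}$, as without elimination |
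| up to $N^{-1}(N/\ln N)^{\kappa/(2r)}$ | $(mN)^{-r}$ |
| up to $N^{\ln N}$ | $\big(\ln^2N/(N\ln m)\big)^{\kappa/2}$ |
| beyond $N^{\ln N}$ | $N^{-\kappa/2}$, as if the sub-crowd were known |

We also treat a sub-crowd with a small fixed margin $a$. Knowing it would give an error exponent of order $a^2$. Without knowing it, the best exponent has order $\min\{a^2,\gamma a\}$ even with unlimited tasks. To our knowledge, neither problem has been solved before.

Section 2 defines the model. Section 3 proves the lower bounds, Section 4 proves the matching upper bounds, and Section 5 concludes. Three lemmas are proved in Appendix A.

## 2 Preliminaries

A random task $x$ has a label $y=y(x)\in\{-1,1\}$. Workers are recruited independently from a distribution $\pi$ on a set $W$ of worker types. A recruit of type $w$ answers $x$ with a sign of mean $u(w,x)$, where $u$ is measurable. Given the types and tasks, all answers are independent, and a recruit answers each task at most once.

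For $S\subseteq W$, let $z_S(x)=\mathbb E[u(w,x)\mid w\in S]$. We call $yz_S$ the *margin* of $S$. Fix $C_T\ge1$. We assume

$$\mathbb P(yz_W\le\xi)\le C_T\xi^\gamma\quad\text{for all }\xi>0,\tag{2}$$

and that some unknown $S$ with $\pi(S)\ge\rho$ satisfies

$$\mathbb P(yz_S\le\xi)\le C_T\xi^\kappa\quad\text{for all }\xi>0.\tag{3}$$

Both margins are then positive almost surely. In [1], the qualities on each task follow a truncated Gaussian and the condition is placed on its mode $\mu$. The margin is then comparable to $\mu-1/2$, so that condition implies (2) for some $C_T$. We do not impose the Gaussian shape in either the upper or the lower bounds.

A *procedure* receives $m$ training tasks and one target task, all independent, and sees neither features nor labels. It may recruit any finite number of workers and request answers adaptively in any order, with at most $N$ answers per task. It knows $\gamma,\kappa,\rho,C_T$ and outputs a label $\widehat y$ for the target. We define $R(N,m)$ as the infimum over procedures of the supremum of $\mathbb P(\widehat y\ne y)$ under (2) and (3). We define $R_a(N,m)$ likewise, with (3) replaced by $yz_S\ge a$ almost surely, for a known $a>0$.

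Unless stated otherwise, the positive constants $c,C$, those implicit in $\asymp$, and the meaning of "large $N$" depend only on the model parameters.

We use three elementary facts. First, let $V$ be the average answer of $n$ independent recruits from $S$. Integrating (3) gives $\mathbb Ee^{-\lambda z_S^2}\le C\lambda^{-\kappa/2}$ for $\lambda>0$. Hoeffding's inequality then gives, for $s\ge0$,

$$\mathbb P(yV\le s)\le\mathbb P(yz_S\le2s)+\mathbb Ee^{-nz_S^2/8}\le C(s^\kappa+n^{-\kappa/2}).\tag{4}$$

The same argument for $W$ shows that plain majority voting has error $O(N^{-\gamma/2})$.

Second, for odd $b$, let $g_b(z)$ be the mean of the majority of $b$ independent signs of mean $z$. This function is odd, and $g_b'(z)=c_b(1-z^2)^{(b-1)/2}$ with $c_b\asymp\sqrt b$. Hence it is increasing, and

$$g_b(z)\ge c\min\{1,\sqrt b\,z\}\quad(0\le z\le1).\tag{5}$$

Third, for $0<h\le1/2$ we have $\ln\frac{1+h}{1-h}\le3h$, so signs of means $h$ and $-h$ have Kullback–Leibler divergence at most $3h^2$. The two error probabilities of any binary test sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ [18].

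## 3 Lower bounds on label error

In this section, a task is *hard* with probability $\varepsilon$. On all other tasks, the label and every answer are $+1$. If $W$ and $S$ have margins at least $h'$ and $t'$ on hard tasks, then (2) and (3) hold provided that, respectively,

$$\varepsilon\le(h')^\gamma\quad\text{and}\quad\varepsilon\le(t')^\kappa.\tag{6}$$

A *guesser* is a worker with mean zero on hard tasks. We write $p=(1-\rho)/3$.

### 3.1 Crowds with many task types

**Theorem 1.** For all $N\ge2$ and $m\ge1$,
$$R(N,m)\ge c\big(N^{-\kappa/2}+\min\{N^{-\gamma/2},(mN)^{-r}\}\big).$$

*Proof.* For the first term, let hard tasks have uniform labels, and let every worker have mean $yh$ on them, with $h=1/(4\sqrt N)$. Take $S=W$ and $\varepsilon=h^\kappa$, so that (6) holds. Training answers are independent of the target label. On a hard target, the two labels give answer distributions with $\mathrm{KL}\le3/16$. The error is therefore at least $\varepsilon/4$.

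For the second term, let $\varepsilon=c_0\min\{N^{-\gamma/2},(mN)^{-r}\}$ with $c_0$ small. Put $h=\varepsilon^{1/\gamma}/p$, and let $k$ be the largest odd integer not exceeding $p^2\varepsilon^{-2/\kappa}/3$. For $\sigma\in\{-1,1\}^k$, a hard task has a uniform type $i\le k$ and label $\sigma_i$. There are three groups of workers:

- A fraction $\rho$ are guessers.
- A fraction $p$ are informants, with mean $h\sigma_i$ on type $i$.
- A fraction $2p$ carry a uniform pattern $w\in\{-1,1\}^k$ and answer $w_i$ on type $i$.

The crowd has margin $ph$ on hard tasks. Let $S$ consist of the guessers and the patterns with $\langle w,\sigma\rangle>0$. By symmetry among the coordinates, its margin on every type is at least $p\,\mathbb E|\langle w,\sigma\rangle|/k\ge p/\sqrt{3k}$. The last step is Hölder's inequality, using second moment $k$ and fourth moment at most $3k^2$. Thus (6) holds for every $\sigma$.

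Draw $\sigma$ uniformly. Reveal which tasks are hard, their types, each recruit's group and pattern, and $N$ informant answers on each task. Any procedure can be simulated from these data. Condition on the target having type $i$ and on all $\sigma_j$ with $j\ne i$. The divergence between the cases $\sigma_i=\pm1$ is at most
$$3Nh^2(1+m\varepsilon/k)\le C\big(N\varepsilon^{2/\gamma}+mN\varepsilon^{1/r}\big)\le1/2$$
for small $c_0$. The average error is again at least $\varepsilon/4$. ∎

Theorem 1 shows that, in the worst case, no procedure improves the order of plain majority voting until $m$ exceeds the order $N^{\gamma/2+\gamma/\kappa}$.

### 3.2 Crowds with two oppositely biased groups

A different obstruction remains when tasks are plentiful. Consider two groups, one with slightly higher sensitivity and one with slightly higher specificity. Their majorities differ on a narrow band of tasks, and only the crowd's weak preference on this band says which group is right. We hide that preference behind stronger preferences on neighboring tasks.

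**Theorem 2.** Let $1\le D\le3N$ be an integer with $2^D\ge4m$ or $D=3N$. Let
$$0<t\le\tfrac1{48}\sqrt{D/N},\qquad h=tD^{-2}e^{-36t\sqrt{DN}},\qquad 0<\varepsilon\le1.$$
There are two crowds with the following properties. In each, hard tasks have probability $\varepsilon$, the crowd has margin at least $ph$ on them, and some $S$ with $\pi(S)\ge\rho$ has margin at least $pt$ on them. Every procedure has error at least $\varepsilon/8$ on one of the two crowds.

*Proof.* Put $q=\frac1{12}\sqrt{D/N}$, so that $t\le q/4$ and $h=tD^{-2}e^{-3Dt/q}$. Let
$$\Omega=\{(s,v):2t\le|s|\le q,\ |v|\le t\}.$$

*Matching moments.* Let $Q(s,v)$ be a polynomial of total degree at most $D$ with $|Q|\le1$ on $\Omega$. For fixed $|v|\le t$, its even part in $s$ is a polynomial in $s^2$ of degree at most $D/2$, bounded by one on $[4t^2,q^2]$. Bernstein's growth inequality (Appendix A) gives
$$|Q(0,v)|\le\Big(\frac{q+2t}{q-2t}\Big)^{D/2}\le e^{3Dt/q}.$$
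Markov's polynomial inequality on $[-t,t]$ then gives
$$|Q(0,h)-Q(0,-h)|\le2h\,D^2t^{-1}e^{3Dt/q}=2.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $\Omega$ of norm at most $2$ satisfies $\int Q\,d\nu=Q(0,h)-Q(0,-h)$ for all $Q$ of degree at most $D$. Taking $Q=1$ shows that its positive and negative parts $\nu_+,\nu_-$ have the same mass $\beta\le1$. Hence the probability measures
$$\mu_+=\frac{\delta_{(0,h)}+\nu_-}{1+\beta},\qquad\mu_-=\frac{\delta_{(0,-h)}+\nu_+}{1+\beta}$$
have the same moments up to degree $D$.

*The crowds.* In crowd $\pm$, a hard task is a point $(s,v)\sim\mu_\pm$ with label $\operatorname{sgn}(s+v)$. A fraction $\rho$ of the workers are guessers. Three further groups, each of measure $p$, have means
$$s+t,\qquad s-t,\qquad v-s.$$
The crowd's margin is $p|s+v|\ge ph$. On $\Omega$, the first two groups both have margin at least $t$. The first has margin $t$ at $(0,h)$, and the second has margin $t$ at $(0,-h)$. We let $S$ be the guessers together with the first group in crowd $+$, and with the second group in crowd $-$.

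*The training tasks.* Reveal each recruit's group, which tasks are hard, and $N$ answers from each of the three groups on every task. Given $(s,v)$, the $3N$ answers $o_j$ have means $u_j$ with $|u_j|\le2q$. Their density with respect to uniform signs is
$$\prod_j(1+u_jo_j)=\sum_{J}\prod_{j\in J}u_j\prod_{j\in J}o_j.$$
The coefficient of $J$ is a polynomial of degree $|J|$ in $(s,v)$, so the two mixtures have equal coefficients for $|J|\le D$. By Parseval's identity, their squared $L^2$ distance is at most
$$4\sum_{j>D}\binom{3N}{j}(2q)^{2j}\le4\sum_{j>D}\Big(\frac{eD}{12j}\Big)^j\le\frac43\,4^{-D}.$$
Their total variation distance is thus at most $2^{-D}$, and it is zero if $D=3N$. Over all $m$ training tasks, it is at most $1/4$.

*The target.* Since $te^{-3Dt/q}\le q/(3D)$, we have $Nh^2\le1/24$. The answer distributions at $(0,h)$ and $(0,-h)$ therefore have total variation distance at most $1/4$. Condition on the target being $(0,\pm h)$ in crowd $\pm$, an event of probability at least $\varepsilon/2$. The labels are opposite and the complete data have total variation distance at most $1/2$. The two unconditional errors therefore sum to at least $\varepsilon/4$. ∎

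**Corollary 1.** For all $N\ge2$ and $m\ge1$, $R(N,m)\ge c\,\Psi(N,m)$.

*Proof.* By Theorem 1, we may assume that $N$ is large and $\ln(mN)\le\ln^2N$. Take $D=\lceil\log_2(4mN)\rceil$, so that $\ln N\le D\le C\ln^2N\le3N$. Let
$$t=\frac{c_1\ln N}{\sqrt{DN}},\qquad c_1=\min\Big\{\frac1{48},\frac{\kappa/\gamma-1}{144}\Big\}.$$
Theorem 2 applies. Since $t\le\sqrt{\ln N/N}$, for large $N$ we have
$$h/t\ge D^{-2}N^{-(\kappa/\gamma-1)/4}\ge(pt)^{\kappa/\gamma-1}.$$
Hence $\varepsilon=(pt)^\kappa\asymp\Psi(N,m)$ satisfies (6). ∎

**Corollary 2.** If $0<a\le p/48$, then for all $N$ and $m$,
$$R_a(N,m)\ge\max\Big\{\frac{a^\gamma}4e^{-3a^2N},\ \frac18\Big(\frac a{9N^2}\Big)^{\gamma}e^{-63\gamma aN/p}\Big\}.$$

*Proof.* For the first bound, use the first crowd of Theorem 1 with $h=a$ and $\varepsilon=a^\gamma$, together with $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$. For the second, use Theorem 2 with $D=3N$, $t=a/p$ and $\varepsilon=(ph)^\gamma$. ∎

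The two crowds behind the second bound generate identically distributed data. No amount of training can tell them apart.

## 4 Eliminating workers optimally

Thresholding individual scores, as in [1, Section 4], does not attain these bounds. For an example, take $\rho=1/2$ and $C_T=2^\kappa$, and let half of the workers have margin $1/2$ on every task. Let the others have margin $2N^{-1/2}-1/2$ on a fraction $N^{-\gamma/2}$ of each class, and be always right elsewhere. Conditions (2) and (3) hold for large $N$.

Sensitivity and specificity, measured against either the truth or the majority, tend to $3/4$ in the first half and to $1$ in the second. Thresholding the exact scores thus keeps everybody, nobody, or only the second half. The error remains at least of order $N^{-\gamma/2}$.

We compare whole committees instead. Recruit a *pool* of $n$ workers, and call each subset of size $n_0=\lceil\rho n/2\rceil$ a *committee*. From the training tasks we compute a statistic with $H(A,B)=-H(B,A)$ and keep
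$$\widehat B\in\arg\min_B\max_AH(A,B).$$
The statistic favors $A$ when the crowd sides with $A$ on tasks where the two committees clearly disagree. It also penalizes committees whose own votes are often close.

Let $A^*$ consist of the first $n_0$ recruits belonging to $S$. It exists except with probability $e^{-\rho n/8}$, which is absorbed in the bounds below, so we condition on its existence. Its members are independent draws from $S$. We write $P$ for expectation or probability given the pool, and $\widehat P$ for the average over training tasks.

### 4.1 Comparing committees through inferred labels

**Theorem 3.** For all $N\ge2$ and $m\ge1$,
$$R(N,m)\le C\big((\ln N/N)^{\kappa/2}+\min\{N^{-\gamma/2},(mN)^{-r}\}\big).$$

*Proof.* We may assume that $N$ is large. Let $\varepsilon=\max\{(K\ln N/N)^{\kappa/2},(mN)^{-r}\}$, where $K$ is a large constant. Plain majority voting suffices if $\varepsilon\ge N^{-\gamma/2}$. Otherwise we construct a procedure with error $O(\varepsilon)$.

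Let $n=\lfloor N/2\rfloor$, and let $b$ be the largest odd integer at most $n$. Put $t=\varepsilon^{1/\kappa}$ and $\theta=g_b(\varepsilon^{1/\gamma})$. By (5), $\theta\ge c\sqrt N\varepsilon^{1/\gamma}$.

Each training task is answered by the whole pool and by $b$ fresh recruits. Let $Y$ be the majority of the fresh recruits, and let $V_B$ be the average answer of $B$. Fix a smooth nondecreasing $f$ with $f=0$ on $(-\infty,1]$ and $f=1$ on $[2,\infty)$. For a standard Gaussian $G$, put
$$\upsilon(\alpha)=\mathbb P(|\alpha+G|\le2),\qquad\omega(\alpha)=\mathbb P(\alpha+G\le2).$$
Define
$$X_{A,B}=Y\big(f(V_A/t)f(-V_B/t)-f(V_B/t)f(-V_A/t)\big),$$
$$H(A,B)=\widehat P\big[X_{A,B}/\theta+3\upsilon(V_B/t)-3\upsilon(V_A/t)\big].$$
The target is labeled by the majority of $\widehat B$.

Write $\alpha_B=yV_B/t$, $\alpha_*=\alpha_{A^*}$, $J_B=f(\alpha_*)f(-\alpha_B)$ and $L(B)=P\omega(\alpha_B)$. The majority of $B$ has error at most $2L(B)$. Since $\upsilon$ is even, $\upsilon(V_B/t)=\upsilon(\alpha_B)$. We have two pointwise inequalities:
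$$X_{A^*,B}\ge yYJ_B-\mathbb I(\alpha_*<-1),\qquad\omega(\alpha_B)\le3\upsilon(\alpha_B)+J_B+\mathbb I(\alpha_*<2).\tag{7}$$

The first follows from $X_{A^*,B}=yY\big(J_B-f(\alpha_B)f(-\alpha_*)\big)$. For the second, let $\Phi$ be the Gaussian distribution function. By log-concavity, $\Phi(-2-\alpha)/\Phi(2-\alpha)$ decreases in $\alpha$, and it is below $2/3$ at $\alpha=-2$. Thus $\omega\le3\upsilon$ on $[-2,\infty)$. If $\alpha_B<-2$ and $\alpha_*\ge2$, then $J_B=1$.

Given the task, $Y$ is independent of the pool's answers. The conditional mean of $yY$ is nonnegative, and by (2) it is at least $\theta$ outside a set of probability $C_T\varepsilon$. Therefore
$$P[yYJ_B]\ge\theta(PJ_B-C_T\varepsilon).\tag{8}$$

Apply Lemma 2 to the pool's answers multiplied by $y$, once with $(\zeta,\psi)=(yYf(\alpha_*),f(-\,\cdot))$ and once with $(1,\upsilon)$. Take $\lambda$ to be a small constant times $\theta$. Simultaneously for all $B$, we get
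$$\theta^{-1}\big|(\widehat P-P)yYJ_B\big|+3\big|(\widehat P-P)\upsilon(\alpha_B)\big|\le L(B)/2+Z,\qquad\mathbb EZ\le\frac C{m\theta^2t^2}.$$
With (7) and (8), this gives $H(A^*,B)\ge L(B)/2-\Delta$, where
$$\Delta=C_T\varepsilon+P(\alpha_*<2)+3\widehat P\upsilon(\alpha_*)+\theta^{-1}\widehat P(\alpha_*<-1)+Z.$$

We bound $\mathbb E\Delta$, averaging also over the pool. By (4), applied with $s=2t$ and with $s=(2+|G|)t$, the second and third terms have mean $O(t^\kappa)=O(\varepsilon)$. By Hoeffding's inequality, the fourth has mean at most $\theta^{-1}e^{-n_0t^2/2}$. This is $O(\varepsilon)$ for large $K$, since $t^2\ge K\ln N/N$ and $\theta\varepsilon\ge cN^{-\kappa(1+1/\gamma)/2}$. Finally,
$$\mathbb EZ\le\frac{C}{mN\varepsilon^{2/\gamma+2/\kappa}}\le C\varepsilon.$$
Lemma 1 now gives $\mathbb EL(\widehat B)\le4\mathbb E\Delta\le C\varepsilon$. ∎

Theorem 3 matches the lower bounds whenever $m$ is at most a fixed power of $N$.

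### 4.2 Comparing committees through polynomials of their votes

With more tasks, we can detect disagreements that are smaller than the noise in a single vote count.

**Theorem 4.** Assume (2), and let $S$ have $\pi(S)\ge\rho$ and almost surely positive margin. Let $d,b,n$ be positive integers with $b$ odd, and put $D=4d+1$ and $M=bD$. Suppose that $M\le\rho N/16$, $n\ge N$, $2/\sqrt M\le t\le1$ and $0<\xi\le1$. Put $\tau=g_b(t)$ and $\delta=(8/\tau)e^{-2d\tau/3}$. A procedure that does not know $S$ has error at most an absolute constant times
$$\mathbb P(yV\le2t)+C_T\xi^\gamma+\frac1\xi\Big[\delta+\mathbb Ee^{-\rho nz_S^2/4}+25^D\Big(\sqrt{\frac nm}+\frac{N^2}n+e^{-\rho N/64}\Big)\Big],\tag{9}$$
where $V$ is the average answer of $M$ independent recruits from $S$.

*Proof.* Give each training task to one fresh recruit, whose answer is $Y$, and to two disjoint, uniformly random ordered batches of $\lfloor N/3\rfloor$ pool members. For a committee $B$, take its first $M$ answers in batch $i\in\{1,2\}$, padding with $+1$ if necessary. Let $V_B^{(i)}$ be their average. Split these answers into $D$ blocks of size $b$, with majorities $s_{i,1},\dots,s_{i,D}$.

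Let $Q(z)=\sum_jq_jz^j$ be the polynomial of Lemma 3. Define
$$F_B^+=\sum_jq_j\prod_{l\le j}s_{1,l},\qquad F_B^-=\sum_jq_j\prod_{l\le j}(-s_{2,l}),\qquad U_B=\mathbb I\big(V_B^{(1)}V_B^{(2)}\le4t^2\big),$$
$$X_{A,B}=Y(F_A^+F_B^--F_B^+F_A^-),\qquad H(A,B)=\widehat P\big[X_{A,B}/\xi+2U_B-2U_A\big].$$
The target is labeled by the majority of $M$ distinct random members of $\widehat B$.

*An ideal experiment.* Let $P^\circ$ refer to the experiment in which each batch is an infinite sequence of independent uniform draws from the pool, each with an independent answer. Let $H^\circ$ be the mean of $H$ in this experiment. For a fixed pair of committees, the two experiments can be coupled to agree unless a worker repeats or a batch contains too few committee members. By the birthday and Chernoff bounds, this has probability at most $N^2/n+4e^{-\rho N/64}$.

Lemma 3 gives $|F_B^\pm|\le5^D$, so the summands of $H$ are bounded by $4\cdot25^D/\xi$. There are at most $2^n$ committees. By Hoeffding's maximal inequality, $Z=\max_B|H(A^*,B)-H^\circ(A^*,B)|$ therefore satisfies, with an absolute $C$,
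$$\mathbb EZ\le C\xi^{-1}25^D\big(\sqrt{n/m}+N^2/n+e^{-\rho N/64}\big).$$

*The mean comparison.* Let $z_B$ be the mean of $u(w,x)$ over $B$, and write $z_*=z_{A^*}$. The function $f=Q\circ g_b$ takes values in $[0,1]$. It is at most $\delta$ on $[-1,0]$ and at least $1-\delta$ on $[t,1]$. Given the task, $F_B^\pm$ has ideal mean $f(\pm z_B)$, and $Y$ and the two batches are independent. With $E_B=\{yz_*\ge t,\ yz_B\le-t\}$, we obtain
$$\begin{aligned}P^\circ X_{A^*,B}&=P\big[yz_W\big(f(yz_*)f(-yz_B)-f(yz_B)f(-yz_*)\big)\big]\\&\ge P[yz_W\mathbb I(E_B)]-3\delta-P(yz_*<0)\\&\ge\xi\big(P(E_B)-C_T\xi^\gamma\big)-3\delta-P(yz_*<0).\end{aligned}$$

*The error of a committee.* Put $L(B)=P^\circ(yV_B^{(1)}\le0)$ and $\Gamma=P^\circ(yV_{A^*}^{(1)}\le2t)$. Given the task, Chebyshev's inequality shows that $|V_B^{(i)}-z_B|\le t$ with probability at least $3/4$. There are three cases.

- If $|z_B|<t$, then $U_B$ has conditional mean at least $9/16$.
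- If $yz_B\ge t$, that mean is at least $3/4$ times the conditional probability of $yV_B^{(1)}\le0$.
- If $yz_B\le-t$, then either $E_B$ holds or $yz_*<t$.

Hence $L(B)\le2P^\circ U_B+P(E_B)+P(yz_*<t)$. We also have $P(yz_*<t)\le4\Gamma/3$ and $P^\circ U_{A^*}\le2\Gamma$. It follows that $H(A^*,B)\ge L(B)-\Delta$ for all $B$, where
$$\Delta=6\Gamma+C_T\xi^\gamma+\big(3\delta+P(yz_*<0)\big)/\xi+Z.$$

Among $M$ independent draws from a committee, a repetition has probability at most $N^2/n$. Thus $\mathbb E\Gamma\le\mathbb P(yV\le2t)+N^2/n$, and the target error is at most $\mathbb EL(\widehat B)+N^2/n$. Hoeffding's inequality over the members of $A^*$ gives $\mathbb EP(yz_*<0)\le\mathbb Ee^{-\rho nz_S^2/4}$. Lemma 1 completes the proof. ∎

We can now prove the two main results.

**Theorem 5.** Fix $0<\gamma<\kappa<\infty$, $0<\rho<1$ and $C_T\ge1$. Then (1) holds for all $N\ge2$ and $m\ge1$.

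*Proof.* Theorem 1 and Corollary 1 give the lower bound. For the upper bound, let $K$ be a large constant. Theorem 3 covers bounded $N$ and all $m\le N^K$. Discarding tasks beyond $e^{\ln^2N}$ changes $\Psi$ by at most a constant factor. We may therefore assume that $N$ is large and $N^K\le m\le e^{\ln^2N}$.

Apply Theorem 4 with
$$n=\lfloor\sqrt m\rfloor,\qquad d=\Big\lfloor\frac{\ln m}{200}\Big\rfloor,\qquad t=\frac{K\ln N}{\sqrt{N\ln m}},\qquad\xi=N^{-\kappa/(2\gamma)},$$
and let $b$ be the largest odd integer at most $\rho N/(16D)$. Then $M\asymp N$, $1\ge t\ge K/\sqrt N\ge2/\sqrt M$ and $25^D\le m^{1/8}$.

By (5), $\tau\ge cK\ln N/\ln m$, and hence $\delta\le N^{-cK}$, with constants $c$ that do not depend on $K$. The square bracket in (9) is at most
$$N^{-cK}+Cm^{-\kappa/4}+m^{-1/8}+2N^2m^{-3/8}+e^{\ln^2N-\rho N/64}.$$
For large $K$, this is $O(\xi N^{-\kappa/2})$. By (4), the error is $O(t^\kappa)=O(\Psi(N,m))$. ∎

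Theorem 5 shows that error $O(N^{-\kappa/2})$ is attainable exactly when $\ln m=\Omega(\ln^2N)$. This requirement comes from the absence of ground truth. With true training labels, let a pool of $N$ workers answer every task, and keep the committee whose majority makes the fewest mistakes. The multiplicative Chernoff bound over at most $2^N$ committees, together with (4), gives error $O(N^{-\kappa/2}+N/m)$. So $N^{1+\kappa/2}$ labeled tasks suffice.

**Theorem 6.** For $0<\rho<1$, there are $c,C>0$ depending only on $\rho$ with the following property. For every $\gamma>0$, $C_T\ge1$ and $0<a\le(1-\rho)/144$, and all large $N$,
$$e^{-CN\min\{a^2,\gamma a\}}\le\inf_mR_a(N,m)\le e^{-cN\min\{a^2,\gamma a\}}.$$

*Proof.* Corollary 2 gives the lower bound. In Theorem 4, take $b=1$, $d=\lfloor\rho N/2000\rfloor$, $t=\tau=a/4$, $\xi=e^{-da/12}$ and $n=\lfloor\sqrt m\rfloor$. Then $25^D\le25e^{\rho N/128}$. As $m\to\infty$, the limit of (9) is at most
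$$e^{-Da^2/8}+C_Te^{-\gamma da/12}+(32/a)e^{-da/12}+25e^{da/12-\rho N/128}.$$
Each term has the required form, because $a^2\le a$. ∎

When $\gamma$ is much smaller than $a$, elimination therefore recovers only a fraction of order $\gamma/a$ of the sub-crowd's error exponent in the worst case.

## 5 Conclusion

We have determined how much worker elimination can improve a crowd that satisfies a Tsybakov condition and contains a better sub-crowd of constant measure. The sub-crowd's polynomial rate can always be recovered without ground truth, but in the worst case this takes quasi-polynomially many tasks. Its exponential rate may be out of reach with any number of tasks.

Our procedures use the model parameters and search over exponentially many committees. We leave open whether efficient or parameter-free procedures attain the same rates, and how the rates depend on $\rho$ as it tends to zero.

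## Appendix A

We use two classical inequalities for a real polynomial $Q$ of degree at most $D$ with $|Q|\le1$ on $[-1,1]$ [19]. Markov's inequality states that $|Q'|\le D^2$ on $[-1,1]$. Bernstein's growth inequality states that $|Q(z)|\le|z+\sqrt{z^2-1}|^D$ for complex $z$, with the root chosen to make this modulus at least one.

**Lemma 1.** Let $H$ be antisymmetric on a finite set, and let $\widehat B$ minimize $\max_AH(A,B)$. If $L\ge0$ and $H(A^*,B)\ge L(B)-\Delta$ for all $B$, then $L(\widehat B)\le2\Delta$.

*Proof.* We have $L(\widehat B)-\Delta\le\max_AH(A,\widehat B)\le\max_AH(A,A^*)=\max_A(-H(A^*,A))\le\Delta$. ∎

**Lemma 2.** Let $(v,\zeta)$ be random, with $v\in\{-1,1\}^n$ and $|\zeta|\le1$. Let $P$ denote expectation and $\widehat P$ the average over $m$ independent copies. For $0<t\le1$ and $|B|=n_0\ge\rho n/2$, put $\alpha_B=\sum_{j\in B}v_j/(n_0t)$. With $\upsilon,\omega$ as in Theorem 3, let $\psi$ be either $\upsilon$ or a bounded smooth function that has four bounded derivatives and vanishes on $(2,\infty)$.

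For each $0<\lambda\le1$, there is a random $Z\ge0$ with $\mathbb EZ\le C/(\lambda mt^2)$ such that
$$\big|(\widehat P-P)\zeta\psi(\alpha_B)\big|\le C\lambda P\omega(\alpha_B)+Z\quad\text{for all }B.$$
Here $C$ depends only on $\psi$ and $\rho$.

*Proof.* Write $\mathcal K_s\chi(\alpha)=\mathbb E\chi(\alpha+\sqrt sG)$. We first treat $\psi=\mathcal K_s\chi$ with $0<s\le1$ and $|\chi(\alpha)|\le\mathbb I(\alpha\le2)$. This includes $\upsilon$, with $s=1$.

For $\eta\in\mathbb R^n$, let $X_\eta=\zeta\chi(\langle\eta,v\rangle/\sqrt n)$. Let $\Pi_0=\mathcal N(0,sI)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variables
$$I_\pm=\int\exp\big(\pm\lambda m(\widehat P-P)X_\eta-\lambda^2mPX_\eta^2\big)\,d\Pi_0(\eta)$$
have mean at most one.

Under $\Pi_B=\mathcal N(\sqrt n\,\mathbf 1_B/(n_0t),sI)$, the variable $\langle\eta,v\rangle/\sqrt n$ has law $\mathcal N(\alpha_B,s)$. Moreover,
$$\mathrm{KL}(\Pi_B\|\Pi_0)=\frac n{2sn_0t^2}\le\frac1{\rho st^2},\qquad\mathbb P(\alpha+\sqrt sG\le2)\le2\omega(\alpha).$$
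The variational inequality $\int F\,d\Pi_B\le\mathrm{KL}(\Pi_B\|\Pi_0)+\ln\int e^F d\Pi_0$ gives, for all $B$,
$$\big|(\widehat P-P)\zeta\psi(\alpha_B)\big|\le2\lambda P\omega(\alpha_B)+\frac{(\rho st^2)^{-1}+\ln(1+I_++I_-)}{\lambda m}.$$
The last term has mean at most $C/(\lambda mst^2)$.

For the second kind of $\psi$, Taylor's formula for $s\mapsto\mathcal K_s\psi$ at $s=1$ gives
$$\psi=\mathcal K_1\big(\psi-\tfrac12\psi''\big)+\tfrac14\int_0^1s\,\mathcal K_s\psi^{(4)}\,ds.$$
Both $\psi-\psi''/2$ and $\psi^{(4)}$ are bounded in absolute value by $C\,\mathbb I(\alpha\le2)$. Apply the preceding bound to each term and integrate. The weight $s$ cancels the factor $1/s$. ∎

**Lemma 3.** Let $d\ge1$, $D=4d+1$, $0<\tau\le1$ and $\delta=(8/\tau)e^{-2d\tau/3}$. There is a polynomial $Q$ of degree $D$ that increases from $0$ to $1$ on $[-1,1]$ and satisfies $Q(0)\le\delta$ and $Q(\tau)\ge1-\delta$. The absolute values of its coefficients sum to at most $5^D$.

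*Proof.* Let $T_d$ be the Chebyshev polynomial, and put
$$\Lambda(s)=T_d\big(1+s(\tau-s)\big)^2,\qquad Q(z)=\int_{-1}^z\Lambda\Big/\int_{-1}^1\Lambda.$$
On $[-1,0]\cup[\tau,1]$, the argument of $T_d$ lies in $[-1,1]$, so $\Lambda\le1$. On $[\tau/4,3\tau/4]$, it is at least $1+3\tau^2/16$, so $\Lambda\ge\frac14(1+\tau/2)^{2d}\ge\frac14e^{2d\tau/3}$. Hence $\int_{-1}^1\Lambda\ge1/\delta$, which gives the bounds on $Q(0)$ and $Q(\tau)$.

By Bernstein's growth inequality, $|Q|\le(1+\sqrt2)^D$ on the unit circle. Cauchy's estimate gives the same bound for each coefficient, and $(D+1)(1+\sqrt2)^D\le5^D$. ∎
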